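# The Sample Cost of Unbiasedness in Sampling Theorems with White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampling theorem of Ogawa and Hirabayashi minimizes the noise among linear reconstructions that are unbiased for the best approximation obtainable from noiseless samples. We determine how many samples this constraint can cost. The noise is white, sample points may be chosen and repeated, and the error is the worst root mean square error over the unit ball of a Hilbert space.

For every system of sampling functions and every continuous Hilbert seminorm of the error, the unbiased reconstruction from $N^2$ samples comes within a factor 2 of the best linear reconstruction from $N$ samples. Band-limited examples show that the order $N^2$ is necessary. For one real linear functional, $2N$ samples suffice, with the factor $\sqrt2$. For one complex functional, order $N^{\log_3 4}$ can be necessary. For the largest pointwise error with a bounded reproducing kernel, a linear rate $N^{-\alpha}$, $0<\alpha<1/2$, gives the unbiased rate $N^{-\alpha/(2-2\alpha)}$, and this exponent is exact.

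*Keywords and phrases*: Sampling theorem with noisy sampled values, Unbiased reconstruction, Kernel interpolation, Optimal design, Lower bounds

## 1 Introduction

A sampling theorem for finitely many noisy values $y_i$ is a formula

$$\hat f=\sum_{i=1}^N y_i\varphi_i .$$

Criteria for choosing the functions $\varphi_i$ are of two kinds.

Criteria of the first kind accept a bias in exchange for less noise. They include regularization and the minimax methods of information-based complexity [2].

Criteria of the second kind prescribe the mean of $\hat f$ and then minimize the noise. Ogawa and Hirabayashi [1] prescribe the orthogonal projection of the signal onto the span of the sampling functions. They show that this span is the only subspace whose best approximation is both obtainable from the samples and interpolating. Their reconstruction has no tuning parameter. Its only means of balancing bias and noise is the choice and repetition of sample points.

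How much can be gained by giving up their constraint? Earlier work treats related questions.

- If the subspace may be chosen spectrally, least squares has at most four times the risk of ridge regression [3]. Such a subspace is generally not spanned by sampling functions.
- Minimum-norm interpolation of noisy data at random points performs poorly for many kernels [4, 5]. This does not cover optimal points with repetition.
- Selection of points for noiseless interpolation is studied in [6, 7].
- Any $N$ vectors spanning a space contain a basis that raises the total least-squares noise by a factor of at most $N$ [8]. This is the closest upper bound known to us, but it compares two unbiased methods.

This article compares the sampling theorem of [1] with all linear reconstructions, each on its best sample points. For white noise and worst-case error over a Hilbert ball, the table gives the number of samples that the former needs to match, within a constant factor, what the latter achieve with $N$ samples.

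| Object reconstructed | Always sufficient | Necessary in examples |
|---|---|---|
| One real functional | $2N$ | order $N$ |
| One complex functional | $N^2$ | order $N^{\log_3 4}$ |
| The signal, in a continuous Hilbert seminorm | $N^2$ | order $N^2$ |
| The signal, pointwise (ideal pulse, bounded kernel) | order $N^2$ | order $N^2$ |

The upper bounds require no smoothness, eigenvalue decay or geometric condition.

Section 2 fixes the setting. Section 3 treats Hilbert norms, Section 4 a single functional, and Section 5 the pointwise error. The lemmas are proved in Section 6.

## 2 Formulation of the Sampling Problem

Let $H$ be a real or complex Hilbert space, and let $\{u_x\}_{x\in\mathcal D}\subset H$ be the sampling functions. For an ideal pulse, $H$ has a reproducing kernel $K$ and $u_x=K(\cdot,x)$. General $u_x$ cover the real pulses of [1].

A *design* is a list $x_1,\dots,x_n$ in $\mathcal D$. It may be empty or contain repetitions. We observe

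$$y=Af+\varepsilon,\qquad (Af)_i=\langle f,u_{x_i}\rangle,$$

where $\varepsilon$ has mean zero and covariance $\sigma^2I$, $\sigma>0$. For this covariance the optimal reconstruction operator of [1] is the Moore–Penrose inverse $A^\dagger$, by [1, Eq. (38)]. We call $A^\dagger y$ the *unbiased reconstruction*.

Let $T$ be a bounded operator from $H$ to a Hilbert space, for example an embedding into $L^2$ or a functional. A linear estimate $By$ of $Tf$ satisfies

$$\sup_{\|f\|\le1}E\|Tf-By\|^2=\|T-BA\|^2+\sigma^2\|B\|_2^2, \tag{1}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Definition 1.** *The number $e_N$ is the infimum of the square root of Eq. (1) over all designs of length at most $N$ and all $B$. The number $\bar e_N$ is the same infimum with $B=TA^\dagger$.*

In both cases the design may depend on $T$ and $\sigma$, but not on $f$.

Suppose that $\{u_s\}_{s\in S}$ is finite and linearly independent. Let $P_S$ be the orthogonal projection onto its span, let $R_S=I-P_S$, and let $\{\ell_s\}_{s\in S}$ be the dual basis in that span. If the point $s$ is sampled $m_s\ge1$ times, with average value $\bar y_s$, then $A^\dagger y=\sum_s\bar y_s\ell_s$. Hence the squared error of the unbiased reconstruction is

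$$\|TR_S\|^2+\sigma^2\sum_{s\in S}\frac{\|T\ell_s\|^2}{m_s}. \tag{2}$$

If $\sum_s m_s\le M$, the Cauchy–Schwarz inequality gives

$$\sum_{s\in S}\frac{\|T\ell_s\|^2}{m_s}\ge\frac1M\Big(\sum_{s\in S}\|T\ell_s\|\Big)^2. \tag{3}$$

## 3 Reconstruction in a Hilbert Norm

**Theorem 1** (Quadratically many samples suffice). *For every $H$, $\{u_x\}$, $T$ and $\sigma$, and all positive integers $m$ and $N$,*

$$\bar e_{mN}\le\Big(1+\sqrt{N/m}\Big)e_N .$$

*In particular, $\bar e_{N^2}\le2e_N$.*

The proof has three steps. (i) A random subset of the competitor's design is drawn. (ii) Its bias is bounded by the competitor's total error. (iii) Its noise is bounded by its own bias. The following lemma supplies what is needed.

**Lemma 1.** *Fix a design of length $n$ and $\lambda>0$, and put $G=AA^*$. Draw $S\subseteq\{1,\dots,n\}$ with probability proportional to $\lambda^{-|S|}\det G_S$, where $G_S$ is the principal submatrix and $\det G_\emptyset=1$. Then*

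$$E_S R_S=\lambda(A^*A+\lambda I)^{-1}, \tag{4}$$

$$E_S\sum_{s\in S}\|T\ell_s\|^2\le\frac n\lambda\,E_S\|TR_S\|^2. \tag{5}$$

Equation (4) is a form of the known expectation formula for determinantal sampling [9], which also gives Eq. (5) for $T=I$. Both statements are proved in Section 6.1.

*Proof of Theorem 1.* Fix a design of length at most $N$ and an operator $B$. Put $a=\|T-BA\|$, $b=\sigma\|B\|_2$, $\theta=\sqrt{N/m}$ and $\lambda=\theta\sigma^2$. Draw $S$ as in Lemma 1. Its sampling functions are independent with probability 1. By Eq. (4),

$$E_S\|BAR_S\|_2^2=\lambda\,\mathrm{tr}\big(BA(A^*A+\lambda I)^{-1}A^*B^*\big)\le\theta b^2 .$$

Since $\|TR_S\|\le a+\|BAR_S\|_2$, Minkowski's inequality yields

$$E_S\|TR_S\|^2\le(a+\sqrt\theta\, b)^2\le(1+\theta)(a^2+b^2).$$

Sample each point of $S$ exactly $m$ times. By Eq. (5), the mean of Eq. (2) over $S$ is at most

$$\Big(1+\frac{\sigma^2N}{m\lambda}\Big)E_S\|TR_S\|^2\le(1+\theta)^2(a^2+b^2).$$

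Some fixed $S$ satisfies the same bound. Now take the infimum over the design and $B$. □

The order $N^2$ is needed even for ideal sampling of band-limited signals with the $L^2$ error. Let $H$ be the space of real or complex trigonometric polynomials $f(x)=\sum_{|j|<N}f_je^{ijx}$, with

$$\|f\|^2=\frac{|f_0|^2}{N}+\sum_{j\ne0}|f_j|^2. \tag{6}$$

Every point of the circle may be sampled. Let $T$ be the embedding into $L^2$ of the normalized arc length, and let $\sigma^2=N$. Any other noise level is obtained by rescaling the norm.

**Theorem 2** (Quadratically many samples are necessary). *Let $C\ge1$ and $N\ge4C^2$. For the problem just described, $\bar e_M\le Ce_N$ implies*

$$M\ge\frac{N^2}{144\,C^6}.$$

We need signals that vanish on a given design. They are sums of squares, as in the quadrature lower bounds of [10].

**Lemma 2.** *Given $r<N$ distinct points of the circle, there is a real trigonometric polynomial $f$ of degree less than $N$ that vanishes at these points and satisfies*

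$$f_0=N-r,\qquad \sum_{j\neq0}|f_j|^2\le r(N-r).$$

See Section 6.2 for the proof.

*Proof of Theorem 2.* The average of $N$ equally spaced samples has mean $f_0$ and variance 1. Using it as a constant reconstruction shows that $e_N^2\le2$.

Take any design of length at most $M$, and let $r$ be the rank of $A$. If $r<N$, choose $r$ of its points whose sampling functions span $\mathcal R(A^*)$. The polynomial of Lemma 2 then satisfies $Af=0$. By Eq. (6),

$$\|T-TA^\dagger A\|^2\ge\frac{(N-r)^2}{(N-r)^2/N+r(N-r)}\ge\frac{N-r}{r+1}.$$

The final bound is trivial if $r\ge N$.

Regard $T$ as a bijection onto its range. Point evaluation has squared norm $2N-1$ on that range, so $\|AT^{-1}\|_2^2\le2NM$. Moreover,

$$r=\mathrm{tr}(AA^\dagger)\le\|AT^{-1}\|_2\|TA^\dagger\|_2 .$$

Thus $\sigma^2\|TA^\dagger\|_2^2\ge r^2/(2M)$, and

$$\bar e_M^2\ge\min_{0\le r\le 2N-1}\max\Big\{\frac{N-r}{r+1},\ \frac{r^2}{2M}\Big\}.$$

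If $\bar e_M\le Ce_N$, both entries are at most $2C^2$ for some $r$. The first gives $r\ge(N-2C^2)/(2C^2+1)\ge N/(6C^2)$. The second gives $M\ge r^2/(4C^2)$. □

**Remark.** Theorem 1 turns a rate $e_N=O(N^{-\alpha})$ into $\bar e_M=O(M^{-\alpha/2})$. The space in Theorem 2 depends on $N$, and we do not show that a single problem attains this loss of rate. For the pointwise error, the exact loss is found in Section 5.

**Remark.** Singular covariances are allowed in [1], and for them no bound like Theorem 1 exists. Let $H=\mathbf R^2$ and $Tf=f_1$. Suppose that one run of an experiment gives $f_1+\varepsilon$ and $\eta f_2+\varepsilon$, with the same noise of variance $\sigma^2$. Their difference has error $\eta>0$, which may be arbitrarily small.

Now retain any samples from $M$ independent runs. If none involves $f_1$, the reconstruction of [1] has error at least 1. Otherwise its weights $a_j,b_j$ on the two kinds of samples satisfy $\sum a_j=1$ and $\sum b_j=0$. Its variance is then $\sigma^2\sum(a_j+b_j)^2\ge\sigma^2/M$, whatever $\eta$ is.

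## 4 Reconstruction of a Single Functional

Let $Tf=\langle f,t\rangle$. Then $\|TR_S\|=\|t-P_St\|$, and the numbers $|T\ell_s|$ are the moduli of the coefficients of $P_St$ in the basis $\{u_s\}$.

**Theorem 3** (Real functional). *If $H$ is real, then for every $\{u_x\}$, $t$ and $\sigma$, and all positive integers $M$ and $N$,*

$$\bar e_{M+N-1}\le\sqrt{1+N/M}\;e_N .$$

*In particular, $\bar e_{2N}\le\sqrt2\,e_N$. For each $M$ and $N$ there is such a problem with $\bar e_M=\sqrt{1+N/M}\,e_N>0$.*

Thus the bound is exact apart from $N-1$ samples, which are spent on rounding. It rests on the following inequality, proved in Section 6.3.

**Lemma 3.** *Let $t,v_1,\dots,v_n$ lie in a real Hilbert space, and let $c\in\mathbf R^n$ and $\gamma>0$. There is a linearly independent subfamily $\{v_i\}_{i\in S}$ such that the orthogonal projection $p=\sum_{i\in S}c_i'v_i$ of $t$ onto its span satisfies*

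$$\|t-p\|^2+\gamma^2\|c'\|_1^2\le\Big(\Big\|t-\sum_ic_iv_i\Big\|+\gamma\|c\|_1\Big)^2. \tag{7}$$

*Moreover, $c_i'\ne0$ and $c_ic_i'\ge0$ for $i\in S$.*

*Proof of Theorem 3.* An estimate $\sum_ic_iy_i$ from at most $N$ samples has squared error $a^2+b^2$, where $a=\|t-\sum_ic_iu_{x_i}\|$ and $b=\sigma\|c\|_2$. Apply Lemma 3 with $v_i=u_{x_i}$ and $\gamma=\sigma/\sqrt M$. For $i\in S$, sample $x_i$ exactly

$$m_i=\big\lceil M|c_i'|/\|c'\|_1\big\rceil$$

times. This uses at most $M+N-1$ samples. By Eqs. (2) and (7), the squared error is at most

$$\|t-p\|^2+\frac{\sigma^2}{M}\|c'\|_1^2\le\big(a+\sqrt{N/M}\,b\big)^2\le(1+N/M)(a^2+b^2).$$

For the last assertion take $H=\mathbf R$, the single sampling function $u=1$, $t=1$ and $\sigma^2=M$. Then $e_N^2=M/(M+N)$ and $\bar e_M=1$. □

**Remark.** Allocating samples in proportion to the coefficients is due to Elfving [11]. One step in the proof of Lemma 3 is a sign-constrained least-squares refit, a device studied for the Lasso in [12].

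The signs and sizes of optimal quadrature weights are studied in [13] under assumptions on the kernel and the nodes. Lemma 3 gives a statement for every real kernel. Take any rule with weights $c\ne0$ and noiseless worst-case error $a>0$, and put $\gamma=a/\|c\|_1$. On some subset of its nodes, the optimal rule has error at most $2a$, reverses no sign, and has total absolute weight at most $2\|c\|_1$.

The scalars in [1] are complex. For them, Theorem 3 fails.

**Theorem 4** (Complex functional). *Let $N=3^k$, $k\ge1$, and $\sigma>0$. There are $N$ sampling functions and a vector $t$ in a finite-dimensional complex Hilbert space such that $e_N>0$ and*

$$\bar e_M^2\ge\frac{N^{\log_34}}{4M}\,e_N^2\qquad\text{for every }M\ge1 .$$

The construction uses a linear system all of whose basic solutions are large. It is given in Section 6.4.

**Lemma 4.** *For $N=3^k$ there are a complex matrix $V$ with columns $v_1,\dots,v_N$ and a vector $t_0\neq0$ with the following properties.*

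*(i) The vector $c=(1/N,\dots,1/N)$ solves $Vc=t_0$.*

*(ii) Every solution supported on linearly independent columns has $\|c\|_1^2=(4/3)^k$.*

*Proof of Theorem 4.* For $S\subseteq\{1,\dots,N\}$ let $Z_S$ be the space of null vectors of $V$ supported in $S$. Choose $g\in\mathbf C^N$ with $\|g\|\le\sigma/(2\sqrt N)$ that is orthogonal to none of the nonzero spaces $Z_S$. This excludes only finitely many proper subspaces. With $\delta_i$ the standard basis of $\mathbf C^N$, put

$$u_i=(Lv_i,\ \eta\delta_i),\qquad t=(Lt_0,\ g),$$

where $L>0$ and $0<\eta\le\sigma/2$. The $u_i$ are linearly independent. By Lemma 4(i), the plain average of the $N$ samples gives

$$e_N^2\le\big(\|g\|+\eta/\sqrt N\big)^2+\sigma^2/N\le2\sigma^2/N. \tag{8}$$

Also $e_N>0$, since $t\ne0$ and there are finitely many designs of length at most $N$.

Fix $L$ so large that $L\,\mathrm{dist}(t_0,\mathrm{span}\{v_i\}_{i\in S})\ge2^k\sigma$ whenever this distance is nonzero. For these $S$ we have $\|t-P_St\|\ge2^k\sigma$, whatever $\eta$ is.

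For any other $S$, the coefficient vector $c(\eta)$ of $P_St$ minimizes

$$L^2\|t_0-Vc\|^2+\|g-\eta c\|^2$$

among vectors supported in $S$. Let $\eta\to0$.

- If $Z_S=\{0\}$, then $c(\eta)$ tends to the unique solution of $Vc=t_0$ supported in $S$. Hence $\|c(\eta)\|_1^2\to(4/3)^k$.
- Otherwise take $z\in Z_S$ with $\langle g,z\rangle\ne0$. Minimality gives $\eta\langle c(\eta),z\rangle=\langle g,z\rangle$. Hence $\|c(\eta)\|_1\to\infty$.

Fix $\eta$ so small that $\|c(\eta)\|_1^2\ge\frac12(4/3)^k$ for all these $S$. Equations (2) and (3) now give $\bar e_M^2\ge\sigma^24^k/(2NM)$. Since $4^k=N^{\log_34}$, Eq. (8) completes the proof. □

The exact exponent for one complex functional therefore lies between $\log_34$ and 2. We have not determined it.

## 5 Pointwise Reconstruction

In this section $H$ has a reproducing kernel with $\sup_xK(x,x)<\infty$, and $u_x=K(\cdot,x)$. The error of a reconstruction $\hat f$ is

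$$\sup_{x\in\mathcal D}\ \sup_{\|f\|\le1}\big(E|\hat f(x)-f(x)|^2\big)^{1/2}.$$

Let $p_N$ be its infimum over designs of length at most $N$ and all linear reconstructions. Let $\bar p_N$ be its infimum over such designs with $\hat f=A^\dagger y$. Equations (2) and (3) apply at each $x$, with $Tf=f(x)$.

**Theorem 5** (Exact loss of rate).

*(i) For every bounded kernel and $M\ge2N$,*

$$\bar p_M^2\le128\,p_N^2\Big(1+\frac{N^2}{M}\min\Big\{1,\frac{p_N^2}{\sigma^2}\Big\}\Big). \tag{9}$$

*(ii) If $N=mn$ with integers $m\ge1$ and $n\ge2$, there is a bounded kernel with $p_N^2\le\sigma^2/m$ and $\bar p_M^2\ge\sigma^2N^2/(16m^2M)$ for all $M\ge1$. Thus the second term of Eq. (9) is sharp up to a constant.*

*(iii) Fix $\sigma$ and $0<\alpha<1/2$. If $p_N=O(N^{-\alpha})$, then $\bar p_M=O(M^{-\alpha/(2-2\alpha)})$. There is a bounded kernel on a countable set with $p_N=O(N^{-\alpha})$ and $\bar p_M\ge cM^{-\alpha/(2-2\alpha)}$ for some $c>0$ and all $M\ge1$.*

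The upper bounds use a maximal-volume selection, in the tradition of Fekete points and of [14].

**Lemma 5.** *Suppose that a bounded family $\{u_x\}$ lies within distance $\delta>0$ of a subspace $W$ of finite dimension $w$. Then there is a linearly independent subfamily $\{u_s\}_{s\in S}$ such that, for all $x\in\mathcal D$ and $s\in S$,*

$$|S|\le2w,\qquad\|R_Su_x\|\le8\delta,\qquad|\langle\ell_s,u_x\rangle|\le2 .$$

The lower bounds use the following spaces. For $n\ge2$ and $0<b\le a$, put $\rho_j=a$ for $1\le j\le n$ and $\rho_{n+j}=2^{-j}b$ for $j\ge1$. Let $H(n,a,b)$ consist of the sequences $f$ with

$$\|f\|^2=\sum_{j\ge1}\frac{|f(j)|^2}{\rho_j}<\infty,\qquad\sum_{j\ge1}f(j)=0 .$$

The last condition is continuous because $\sum\rho_j<\infty$. So this is a Hilbert space, and its kernel satisfies $K(j,j)\le\rho_j$.

**Lemma 6.** *In $H(n,a,b)$, for every $M\ge1$,*

$$\bar p_M^2\ge\min\Big\{\frac a2,\ \frac{\sigma^2n^2}{16M}\Big\}.$$

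These lemmas are proved in Sections 6.5 and 6.6.

*Proof of Theorem 5.* (i) Let $\tau>p_N$. There is a design of length at most $N$ such that, for all $x$,

$$\sigma^2\big\langle(A^*A+\sigma^2I)^{-1}u_x,u_x\big\rangle=\min_c\big(\|u_x-A^*c\|^2+\sigma^2\|c\|_2^2\big)\le\tau^2. \tag{10}$$

Let $W$ be the spectral subspace of $A^*A$ for eigenvalues greater than $\sigma^2$, and let $w=\dim W\le N$. On $W^\perp$ we have $\sigma^2(A^*A+\sigma^2I)^{-1}\ge I/2$, so $\mathrm{dist}(u_x,W)^2\le2\tau^2$. Summing Eq. (10) over the design gives

$$w\le2\,\mathrm{tr}\big(A^*A(A^*A+\sigma^2I)^{-1}\big)\le2N\tau^2/\sigma^2 .$$

The two bounds on $w$ imply $\sigma^2w^2\le4N^2\tau^2\min\{1,\tau^2/\sigma^2\}$.

Apply Lemma 5 with $\delta=\sqrt2\,\tau$. Since $|S|\le2N\le M$, each point of $S$, if there is any, can be sampled $\lfloor M/|S|\rfloor\ge M/(2|S|)$ times. By Eq. (2), the squared error at every $x$ is at most

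$$128\tau^2+8\sigma^2|S|^2/M\le128\tau^2+32\sigma^2w^2/M .$$

Letting $\tau\downarrow p_N$ proves Eq. (9).

(ii) Take $H(n,\sigma^2n^2,\sigma^2/m)$. Estimate each of $f(1),\dots,f(n)$ by an average of $m$ samples, and all other values by zero. This gives $p_N^2\le\sigma^2/m$. The lower bound is Lemma 6.

(iii) For the first assertion, use Eq. (9) with $N=\lfloor M^{1/(2-2\alpha)}/2\rfloor$.

For the second, put $\nu=2\alpha/(1-2\alpha)$. Let $H$ be the orthogonal sum of the spaces $H(2^k,2^{-k\nu},2^{-k\nu})$, $k\ge1$, on the disjoint union of their domains. The number of points whose weight $\rho$ exceeds $2^{-J\nu}$ is at most

$$\sum_{k\le J}\big(2^k+(J-k)\nu\big)=O(2^J).$$

Sample these points equally often and use the averages there. Use zero elsewhere. With $2^J$ of order $N^{1/(\nu+1)}$, we obtain

$$p_N^2=O(2^{-J\nu}+2^J/N)=O(N^{-2\alpha}).$$

The unbiased reconstruction acts separately on each summand. Hence Lemma 6 gives

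$$\bar p_M^2\ge\min\Big\{\frac{2^{-k\nu}}2,\ \frac{\sigma^24^k}{16M}\Big\}\qquad\text{for every }k\ge1.$$

Choose $2^k$ of order $M^{1/(\nu+2)}$, and note that $\nu/(\nu+2)=2\alpha/(2-2\alpha)$. □

## 6 Proofs of auxiliary results

### 6.1 Proof of Lemma 1

Write $u_i=u_{x_i}$, and let $\pi(S)$ be the probability of $S$. For finitely many vectors $w_i$, the number $\det(I+\sum_i\langle\cdot,w_i\rangle w_i)$ is the sum of the Gram determinants of all subfamilies. Apply this to the vectors $u_i/\sqrt\lambda$, with and without one further vector $v$.

Adjoining $v$ to $S$ multiplies the Gram determinant by $\|R_Sv\|^2$. So the quotient of the two determinants is $1+E_S\langle R_Sv,v\rangle$. By the formula for a rank-one update, it also equals $1+\langle(I+A^*A/\lambda)^{-1}v,v\rangle$. This proves Eq. (4).

Every pair $(S',i)$ with $\pi(S')>0$ and $i\in S'$ arises exactly once as $S'=S\cup\{i\}$, where $\pi(S)>0$ and $r_i=R_Su_i\ne0$. We have $\pi(S')=\pi(S)\|r_i\|^2/\lambda$, and the dual vector of $u_i$ in $S'$ is $\ell_i=r_i/\|r_i\|^2$. Therefore

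$$\pi(S')\|T\ell_i\|^2=\frac{\pi(S)}\lambda\,\frac{\|Tr_i\|^2}{\|r_i\|^2}\le\frac{\pi(S)}\lambda\|TR_S\|^2 .$$

Summing over $S$ and the at most $n$ indices $i$ proves Eq. (5). □

### 6.2 Proof of Lemma 2

In $\mathrm{span}\{e^{ijx}:0\le j<N\}$, the functions vanishing at the given points form a subspace of dimension $N-r$. Choose an $L^2$-orthonormal basis $q_1,\dots,q_N$ of the whole space whose last $N-r$ members span this subspace. The sum $\sum_{j=1}^N|q_j|^2$ does not depend on the orthonormal basis, so it is identically $N$.

Put $f=\sum_{j>r}|q_j|^2$. This function vanishes at the given points, has mean $N-r$, and satisfies $0\le f\le N$. Hence

$$\sum_{j\ne0}|f_j|^2=\int f^2-(N-r)^2\le N(N-r)-(N-r)^2=r(N-r).\qquad\square$$

### 6.3 Proof of Lemma 3

Replacing $v_i$ by $\pm v_i/\gamma$ and $c_i$ by $\gamma|c_i|$, we may assume that $\gamma=1$ and $c\ge0$. Write $Vz=\sum_iz_iv_i$ and $s(z)=\sum_iz_i$. Fix $\beta>\|t-Vc\|+s(c)$, and let $z$ minimize

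$$F(z)=\|t-Vz\|^2-(\beta-s(z))^2$$

on the compact set $\{z\ge0,\ s(z)\le\beta\}$. Put $r=t-Vz$ and $h=\beta-s(z)$. Since $F(z)\le F(c)<0$, we have $\|r\|<h\le\beta$.

Let $\Lambda$ be the support of $z$, and let $a$ be supported in $\Lambda$. Then $z+\xi a$ is feasible for small $|\xi|$, and

$$F(z+\xi a)=F(z)-2\xi\big(\langle r,Va\rangle-hs(a)\big)+\xi^2\big(\|Va\|^2-s(a)^2\big).$$

Minimality gives

$$\langle r,Va\rangle=hs(a),\qquad s(a)^2\le\|Va\|^2. \tag{11}$$

Let $p$ be the point nearest to $t$ in the closed convex cone generated by $\{v_i\}_{i\in\Lambda}$. By Carathéodory's theorem for cones, $p=Vc'$, where $c'\ge0$ and the support $S\subseteq\Lambda$ of $c'$ indexes independent vectors. The positive coefficients can be varied in both directions. Hence $t-p$ is orthogonal to $v_i$ for $i\in S$, and $p$ is the orthogonal projection of $t$ onto their span.

Put $a=c'-z$ and $d=s(a)$. Since $Vz$ lies in the cone, $\langle t-p,Vz-p\rangle\le0$. This says that $\|Va\|^2\le\langle r,Va\rangle$. With Eq. (11) we obtain

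$$d^2\le\|Va\|^2\le hd,$$

and so $0\le d\le h$. Consequently,

$$\|t-p\|^2=\|r\|^2-2hd+\|Va\|^2\le h(h-d)\le\beta(h-d).$$

Also $s(c')=\beta-(h-d)$ lies in $[0,\beta]$, so that

$$s(c')^2\le\beta^2-\beta(h-d).$$

Adding gives $\|t-p\|^2+\|c'\|_1^2\le\beta^2$. There are finitely many sets $S$, and $S$ determines $c'$. We may therefore let $\beta\downarrow\|t-Vc\|+s(c)$. □

### 6.4 Proof of Lemma 4

Index the coordinates by the leaves of the complete ternary tree of depth $k$. For a vertex $q$, let $s_q(c)$ be the sum of $c$ over the leaves of the subtree at $q$. Denote the children of an inner vertex $q$ by $q0,q1,q2$, and put $\omega=e^{2\pi i/3}$. Let $Vc=t_0$ be the system

$$s_{\rm root}(c)=1,\qquad\sum_{j=0}^2\omega^js_{qj}(c)=0\quad\text{for every inner vertex }q. \tag{12}$$

The constant vector $1/N$ solves it, which proves (i).

Let $c$ be a solution supported on independent columns. Suppose that all three sums $s_{qj}(c)$ are nonzero at some $q$. Let $c^{(j)}$ be the restriction of $c$ to the subtree at $qj$, and put

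$$z=\sum_{j=0}^2\frac{\omega^j}{s_{qj}(c)}\,c^{(j)}\ne0 .$$

The homogeneous equations hold for $z$ strictly below $q$, because they hold for $c$. The equation at $q$ holds because $\sum_j\omega^{2j}=0$. Since $s_q(z)=\sum_j\omega^j=0$, all remaining components of $Vz$ vanish too. Thus $z$ is a null vector supported in the support of $c$, a contradiction.

Hence one of the three sums vanishes at every inner vertex $q$. By Eq. (12) and $|1-\omega|=\sqrt3$, each of the other two has modulus $|s_q(c)|/\sqrt3$. The sum of $|s_q(c)|$ over a level is therefore multiplied by $2/\sqrt3$ at each step down the tree. This proves (ii). □

### 6.5 Proof of Lemma 5

For finite $S\subseteq\mathcal D$ with Gram matrix $G_S$, put

$$\Phi(S)=(4\delta)^{-|S|}(\det G_S)^{1/2},\qquad\Phi(\emptyset)=1.$$

Suppose that $\Phi(S)>0$ and $|S|>2w$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{u_s\}_{s\in S}\cap W^\perp$. Then $\|\Pi u_s\|\le\delta$, and

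$$|S|/2<|S|-w\le\mathrm{tr}\,\Pi=\sum_{s\in S}\langle\Pi u_s,\ell_s\rangle\le\delta\sum_{s\in S}\|\ell_s\| .$$

Thus $\|\ell_s\|>1/(2\delta)$ for some $s$. Deleting $s$ multiplies $\Phi$ by $4\delta\|\ell_s\|>2$.

It follows that the supremum of $\Phi$ equals its supremum over sets of size at most $2w$. This is finite because the family is bounded. Choose $S$ with $\Phi(S)>\frac12\sup\Phi$. No change of $S$ can double $\Phi$, so $|S|\le2w$.

Let $x\notin S$. Adjoining $x$ multiplies $\Phi$ by $\|R_Su_x\|/(4\delta)$. Replacing $s$ by $x$ multiplies it by

$$\|\ell_s\|\,\|R_{S\setminus\{s\}}u_x\|\ge|\langle\ell_s,u_x\rangle| .$$

Both factors are at most 2, which gives the other two bounds. For $x\in S$ they are immediate. □

### 6.6 Proof of Lemma 6

Let $S$ be the set of sampled points. Suppose first that two points $i,j\le n$ are not sampled. The sequence with values $\sqrt{a/2}$ at $i$, $-\sqrt{a/2}$ at $j$ and zero elsewhere has norm 1 and satisfies $Af=0$. The squared error at $i$ is therefore at least $a/2$.

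Otherwise $|S|\ge n-1\ge n/2$. Arbitrary data on the finite set $S$ can be interpolated, so its sampling functions are independent. The function $\ell_s$ is the interpolant of least norm for the data 1 at $s$ and 0 elsewhere on $S$. Its values outside $S$ must sum to $-1$. The Cauchy–Schwarz inequality then gives

$$\ell_s(x)=-\frac{\rho_x}{\sum_{j\notin S}\rho_j}\qquad(x\notin S).$$

Let $x$ be the least unsampled point. If $x\le n$, the denominator is at most $a+b\le2\rho_x$. If $x>n$, it is at most $\sum_{j\ge x}\rho_j=2\rho_x$. Hence $|\ell_s(x)|\ge1/2$ for every $s\in S$. By Eq. (3), the variance at $x$ is at least $\sigma^2n^2/(16M)$. □
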